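# Sharp convergence rates for the sensitivities of energy contracts computed on a quantization tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the deltas and vegas of a multistage energy contract obtained by applying Danskin's theorem on a quantization tree. Cen, Bonnans and Christel obtained their convergence for almost every parameter, without a rate. We determine the rate for a nondegenerate $d$-factor Black model with polyhedral constraints. The price formulae may be continuous and piecewise affine or, more generally, globally subanalytic differences of convex Lipschitz functions. The tree is built from optimal $N$-point quantizers of the Gaussian factors and is solved exactly. Averaged over a box of forward curves and volatilities and over the orientation of the grids, the absolute error is at most $N^{-\gamma+o(1)}$, where $\gamma=1$ for $d=1$, $\gamma=3/4$ for $d=2$ and $\gamma=2/d$ for $d\ge3$. None of these exponents can be improved in this class of contracts. No uniqueness of the optimal policy and no margin condition is assumed.

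**Key-words:** sensitivity, stochastic programming, Danskin's theorem, optimal quantization, discrepancy

## 1 Motivation

A contract with dates $0,\dots,K-1$ leads to the problem

$$
\begin{aligned}
v=\inf_{(u_k)\ \text{adapted}}\quad&\mathbb E\sum_{k=0}^{K-1}c_k(\xi_k)\cdot u_k\\
\text{subject to}\quad&u_k\in\mathfrak U_k,\quad x_{k+1}=x_k+A_ku_k,\quad x_0=0,\quad x_K\in\mathfrak X .
\end{aligned}\tag{1}
$$

Here $\xi_k\in\mathbb R^d$ is the vector of spot prices, the $\mathfrak U_k$ are polytopes and $\mathfrak X$ is a polyhedron. We assume that the problem is feasible and that the price formulae satisfy the following condition.

**(H)** Each component of each $c_k$ is globally subanalytic and is a difference of two convex Lipschitz functions.

Continuous functions with finitely many affine pieces satisfy (H). This covers the swing option and the gas portfolio of [8].

Hedging requires the derivatives of $v$ with respect to the forward curve and the volatilities. Cen, Bonnans and Christel [8] estimate them by solving (1) on a quantization tree and differentiating the cost with the policy held fixed. Their Corollaries 4.7 and 4.9 state that such estimates converge for almost every parameter. The argument uses weak compactness and gives no rate.

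Terça and Wozabal [20] and Guigues, Shapiro and Cheng [16] give further derivative formulae for multistage linear programs. Bally, Pagès and Printems [2] analyse a different hedging estimate for American options. For the value itself, the classical error bound with $N$ points per date is $O(N^{-1/d})$ [1, 3], and the order $N^{-2/d}$ is observed numerically in [3, 4]. We know of no published rate for the Danskin estimates. Interpolating between a value error and a bound on second derivatives loses half of the exponent, so even the order $N^{-2/d}$ for the value would give only $N^{-1/d}$.

We show that the sensitivities do better when $d\ge2$. In the Black model and under (H), their mean absolute error has the sharp exponent

$$
\gamma=\min\Big(\frac2d,\ \frac12+\frac1{2d}\Big).\tag{2}
$$

The mean is over the parameters and over the orientation of the grids, which optimality of the quantizers leaves free. For $d\ge3$, which includes the portfolio of [8], differentiation therefore costs nothing in the exponent. For each fixed orientation we obtain the exponent $1/d$.

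Our setting differs from that of [8] in two respects. Condition (H) is stronger than Lipschitz continuity, and we quantize the Gaussian factors, so that the grids do not depend on the parameters. We study the discretization error only: transition probabilities and the solution on the tree are exact.

The gain comes from cancellation among the cells that meet an exercise boundary. Exploiting it by averaging over rotations and translations goes back to Kendall [18], and the second exponent in (2) is familiar in discrepancy theory [6]. The difficulty here is that the boundaries are defined implicitly by dynamic programming and may be singular or degenerate. We prove that the Bellman functions can be approximated to accuracy $\varepsilon$ with $\varepsilon^{-o(1)}$ subanalytic pieces, a notion of complexity in the spirit of Yomdin [21]. This replaces both smoothness of the boundaries and a margin condition.

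Section 2 describes the tree and Section 3 the price model. Section 4 states the main theorem and proves the upper bounds. Section 5 gives contracts that attain the exponents. The appendix contains the tools from subanalytic geometry.

## 2 Quantization and dynamic programming

### 2.1 Discretization

Let $(B_k)$ be a standard Gaussian random walk in $\mathbb R^d$ with $B_0=0$. We write $\varphi$ for the density of its increments and $\mathbb E_k$ for expectation given $B_0,\dots,B_k$. For $k\ge1$, let $\pi_k$ be the nearest-neighbour projection onto an $L^2$-optimal $N$-point quantizer of $B_k$, and let $\pi_0=0$. For an orthogonal matrix $O$ put

$$
Z_k=OB_k,\qquad \hat Z_k=O\pi_k(B_k),\qquad h=N^{-1/d}.
$$

Then $(Z_k)$ is again a standard random walk, and $\hat Z_k$ is an optimal quantization of $Z_k$. The *tree* is the Markov chain $(\bar Z_k)$ with transition probabilities $\mathbb P(\hat Z_{k+1}=z'\mid\hat Z_k=z)$.

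Constants $c,C>0$ never depend on $N$, $O$ or the choice of optimal quantizers. We may assume $N$ large.

Fix $k\ge1$ and write $\pi=\pi_k$. Let $\mu$ be the law of $B_k$ and $p$ its density. For $j\in\mathbb Z^d$ set $\mathcal C_j=j+[0,1)^d$ and $p_j=\sup_{\mathcal C_j}p$. Part (c) of the next lemma is a Gaussian case of the estimates of Graf, Luschgy and Pagès [15], whose method we follow.

**Lemma 2.1.**

(a) $\mathbb E[B_k\mid\pi B_k]=\pi B_k$.

(b) $|\pi z|\le C(1+|z|)$.

(c) There are numbers $\lambda_j\ge1$, independent of $N$, such that $|z-\pi z|\le\lambda_jh$ on $\mathcal C_j$ and
$$\sum_jp_j\lambda_j^{\,q}e^{\kappa|j|}<\infty\qquad\text{for all }q<d+2,\ \kappa>0 .$$

*Proof.* Part (a) is the classical stationarity property [14]. It gives $\mathbb E|\pi B_k|\le\mathbb E|B_k|$, so the grid has a point of norm at most $C$. This proves (b).

Let $D_N$ be the optimal mean squared error. Consider an optimal $(N+1)$-point grid. Let $m_y$ be the mass of the cell of a grid point $y$, and $r_y$ the distance from $y$ to the rest of the grid. Leave out a point of smallest norm. The other $N$ points satisfy $r_y\le2|y|$, and the balls $B(y,r_y/2)$ are disjoint. Integrating $(1+|z|)^{-d-1}$ over these balls gives the first bound below, and (a) with Jensen's inequality gives the second:
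$$\sum r_y^d(1+|y|)^{-d-1}\le C,\qquad\sum m_y(1+|y|)^4\le C .$$
For some $y$ both summands are at most $C/N$, so $m_yr_y^2\le Ch^{d+2}$. By (a), reassigning this cell to the nearest other point costs $m_yr_y^2$. Hence $D_N-D_{N+1}\le Ch^{d+2}$.

Now add a point $z$ to the $N$-point grid, and put $\delta=|z-\pi z|$. The squared error decreases by at least $\delta^2/2$ on $B(z,\delta/4)$. Thus $\delta^2\mu(B(z,\delta/4))\le Ch^{d+2}$, which implies
$$\min(\delta,1)^{d+2}\le Ch^{d+2}e^{C|z|}/p(z).$$
By (b), we can take $\lambda_j=Ce^{C|j|}p_j^{-1/(d+2)}$. ∎

We record two tools. First, let $\mu_j=\mu|_{\mathcal C_j}+\pi_*(\mu|_{\mathcal C_j})$. This measure has mass at most $2p_j$, and it gives mass at most $Cp_j(t+\lambda_jh)^d$ to any ball of radius $t$. Interpolation between $L^1$ and $L^\infty$ yields

$$
\big\|t^{-d}\mu_j(B(\cdot,t))\big\|_{L^q}\le Cp_j(1+\lambda_jh/t)^{d(1-1/q)},\qquad q\ge1.\tag{3}
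$$

Second, put $\psi(z)=\varphi(z-B_{k-1})/p(z)$, so that $\mathbb E_{k-1}f(B_k)=\int f\psi\,d\mu$. Let $\psi_j$ be the supremum of $\psi$ on a ball centred at $0$, of radius $C(1+|j|)$, that contains $\mathcal C_j\cup\pi(\mathcal C_j)$. Then

$$
\mathbb E|\psi(z)-\psi(z')|\le C|z-z'|,\qquad\mathbb E\psi_j\le C(1+|j|)^d.\tag{4}
$$

Indeed, $\psi=1$ if $k=1$. If $k\ge2$, the product of $\psi(z)$ with the density of $B_{k-1}$ is the density of $B_{k-1}$ given $B_k=z$. This is a Gaussian density with mean $\frac{k-1}kz$ and fixed covariance, which gives (4).

### 2.2 Reduction to finitely many decisions

The next lemma is a form of the polyhedrality theorem of Forcier, Gaubert and Leclère [13].

**Lemma 2.2.** There are finite sets of states $S_k$, with $S_0=\{0\}$ and $S_K\subset\mathfrak X$, and nonempty finite sets $U_k(x)\subset\mathfrak U_k$ with $x+A_kU_k(x)\subset S_{k+1}$ for $x\in S_k$. They depend only on the constraints. For every Markov process with integrable costs, the minimum in the Bellman equation of (1) at $x\in S_k$ is attained in $U_k(x)$.

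*Proof.* Reachable states are bounded, so we may assume that $\mathfrak X$ is bounded. The Bellman function at date $k$ is convex in $x$, with a fixed polytope as its domain. We show by backward induction that this domain is a finite union of fixed polytopes on each of which the function is affine.

Suppose this holds at date $k+1$. It then holds for the conditional expectation. For each piece $P$, the stage objective is affine on $\{u\in\mathfrak U_k:x+A_ku\in P\}$ and is minimized at a vertex. These vertices are values of finitely many fixed affine maps of $x$, each feasible on a fixed polytope. Let $U_k(x)$ be the set of feasible values.

The Bellman function at date $k$ is thus a minimum of finitely many affine functions restricted to fixed polytopes. It is lower semicontinuous and convex on a polytope, hence continuous. Consider the arrangement of the hyperplanes defining these polytopes. On each relatively open cell the function is also concave, so it is affine on the closure of the cell. This completes the induction. Finally, generate the sets $S_k$ from $x_0=0$. ∎

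## 3 Price model

Fix an invertible matrix $L$ such that $LL^\top$ is the correlation matrix. The parameter is $\theta=(\ell,\sigma)$, where $\ell_k^i$ is the logarithm of the initial forward price of commodity $i$ for date $k$. The Black model is $\xi_k=\xi_k(\theta,Z_k)$, with

$$
\xi_k^i(\theta,z)=\exp\big(\ell_k^i+\sigma^i(Lz)^i-\tfrac k2(\sigma^i)^2\big).\tag{5}
$$

We abbreviate $c_k(\xi_k(\theta,z))$ to $c_k(\theta,z)$. Throughout, $\Theta$ is a compact box in $\mathbb R^{dK}\times(0,\infty)^d$ and $\nabla$ is the gradient in $\theta$. Constants may depend on the contract, on $L$ and on $\Theta$.

By Lemma 2.2, $v(\theta)=V_0^0(\theta,0)$, where $V_K^x=0$ and

$$
V_k^x=\min_{u\in U_k(x)}G_k^{x,u},\qquad G_k^{x,u}=c_k\cdot u+Q_k^{x+A_ku},\qquad Q_k^y=\varphi*V_{k+1}^y.\tag{6}
$$

The convolution is in $z$. The value on the tree is $\hat v(\theta)=\hat V_0^0(\theta,0)$. It is given by the same recursion with $Q_k^y$ replaced by
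$$\hat Q_k^y(\theta,\hat Z_k)=\mathbb E[\hat V_{k+1}^y(\theta,\hat Z_{k+1})\mid\hat Z_k],\qquad\hat Q_{K-1}^y=0 .$$
Let $\hat u_k(x,\hat Z_k)\in U_k(x)$ be a minimizer in that recursion, with any measurable rule for ties.

**Lemma 3.1.** Let $W$ be one of $c_k\cdot u$, $V_k^x$, $G_k^{x,u}$, $Q_k^y$. For every box $\Theta$, the function $W$ is, on $\Theta\times\mathbb R^d$, a difference of two convex functions bounded by $Ce^{C|z|}$.

*Proof.* A convex Lipschitz function is a supremum of affine functions with bounded slopes. Composed with (5), these have Hessians bounded by $Ce^{C|z|}$. They all become convex after adding $\kappa\cosh(\kappa|(\theta,z)|)$ with $\kappa$ large. This proves the claim for $c_k\cdot u$. The property is preserved by sums and by convolution with $\varphi$. It is preserved by minima because
$$\min(f_1-f_2,g_1-g_2)=f_1+g_1-\max(g_1+f_2,f_1+g_2).\qquad∎$$

The proof applies to boxes with $\sigma$ of any sign. Using a larger box, we see that the local Lipschitz constant of $W$ is at most $Ce^{C|z|}$. So is the total variation in $s$ of $\partial_sW$, for any coordinate $s$ of $\theta$.

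Fix $O$. By the theorems of Rademacher and Fubini, for almost every $\theta$ all the functions above are differentiable in $\theta$ at every node, and those of Lemma 3.1 also at almost every $z$. We work at such $\theta$. Dominated convergence gives $\nabla Q_k^y=\varphi*\nabla V_{k+1}^y$. In particular, $Q_k^y$ and $\nabla Q_k^y$ are smooth in $z$, with first and second derivatives bounded by $Ce^{C|z|}$.

## 4 Sensitivity analysis

### 4.1 The Danskin estimates

Write $\nabla c_k\,u$ for the gradient of $c_k\cdot u$ with $u$ fixed. The *backward estimate* uses any optimal policy $u^*$ of the tree:
$$\delta^{\rm b}=\mathbb E\sum_k\nabla c_k(\theta,\bar Z_k)\,u_k^* .$$
It corresponds to (33)–(34) in [8]. The *forward estimate* runs the feedback of the tree along the true paths:
$$\delta^{\rm f}=\mathbb E\sum_k\nabla c_k(\theta,Z_k)\,u_k,\qquad u_k=\hat u_k(x_k,\hat Z_k).$$

The cost of $u^*$, as a function of the parameter, lies above $\hat v$ and touches it at $\theta$. Hence $\delta^{\rm b}=\nabla\hat v$ almost everywhere. For the same reason, $\nabla V_k^x=\nabla G_k^{x,u}$ for every minimizer $u$ in (6), and likewise on the tree.

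Let $dO$ be the Haar probability measure on the orthogonal group, and let $\gamma$ be given by (2).

**Theorem 4.1.** Assume (H) and the model (5). For every box $\Theta$ and every $\eta>0$ there is $C$ such that (i) and (ii) hold for all $N$ and all optimal quantizers.

(i) We have
$$\int\!\!\int_\Theta|\delta^{\rm b}-\nabla v|\,d\theta\,dO\le CN^{-\gamma+\eta}.$$
If the price formulae are affine, the same bound holds for $\delta^{\rm f}$.

(ii) For every fixed $O$,
$$\int_\Theta\big(|\delta^{\rm b}-\nabla v|+|\delta^{\rm f}-\nabla v|\big)\,d\theta\le CN^{-1/d+\eta}.$$

(iii) For every $d$ and $L$ there are a contract satisfying (H) and a box $\Theta$ with the following property. For every $\eta>0$, all large $N$ and all optimal quantizers, the integral in (i) for $\delta^{\rm b}$ is at least $N^{-\gamma-\eta}$.

**Corollary 4.2.** Under the same assumptions, fix optimal quantizers for $N=2^m$, $m\ge1$. For almost every $(\theta,O)$, along this sequence, $|\delta^{\rm b}-\nabla v|=O(N^{-\gamma+\eta})$ for every $\eta>0$.

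*Proof.* By (i) with $\eta/2$, the series $\sum_mN^{\gamma-\eta}|\delta^{\rm b}-\nabla v|$ is integrable over every box. ∎

We do not know whether the exponent in (i) holds for each fixed $O$, and we do not track the dependence of $C$ on $K$ and $d$.

Put $\beta=d\gamma=\min(2,\frac{d+1}2)$. In the proofs, $\eta>0$ is arbitrarily small and may be replaced by a fixed multiple of itself from line to line. Constants may depend on it.

### 4.2 Error on the Bellman values

**Lemma 4.3.** Fix $k\ge1$ and $\kappa>0$. There is a function $Y\ge0$ of $B_{k-1}$, with $\mathbb EY\le Ch^2$, such that:

(a) $|\mathbb E_{k-1}[g(\pi B_k)\cdot(B_k-\pi B_k)]|\le Y$ for every vector field $g$ with $|g|\le\kappa e^{\kappa|z|}$;

(b) $|\mathbb E_{k-1}[W(B_k)-W(\pi B_k)]|\le Y$ for every convex $W$ with $|W|\le\kappa e^{\kappa|z|}$.

*Proof.* By stationarity, $\int\psi(\pi z)\,g(\pi z)\cdot(z-\pi z)\,d\mu=0$. The quantity in (a) is therefore at most
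$$C\int|\psi(z)-\psi(\pi z)|\,|z-\pi z|\,e^{C|z|}\,d\mu .$$
This has expectation $O(h^2)$ by (4) and Lemma 2.1.

For (b), let $g$ be a subgradient field of $W$, and write
$$W(z)-W(\pi z)=g(\pi z)\cdot(z-\pi z)+\varrho(z),\qquad\varrho\ge0 .$$
Part (a), with a larger $\kappa$, handles the linear term. We claim that

$$
\int_{\mathcal C_j}\varrho\,dz\le Ce^{C|j|}(\lambda_jh)^2.\tag{7}
$$

If $\lambda_jh\ge1$, this follows from the growth bound. Otherwise put $y=\pi z-z$ and $\bar W(w)=W(z+w)-W(z)-g(z)\cdot w\ge0$. Convexity gives
$$\varrho(z)\le W(z)-2W(z+y)+W(z+2y)\le\bar W(2y).$$
With $t=2\sqrt d\,\lambda_jh$, the point $2y$ lies in the convex hull of the points $\pm te_i$. Hence
$$\varrho(z)\le\sum_i\big[W(z+te_i)+W(z-te_i)-2W(z)\big].$$
The integral of the $i$th term over a unit segment parallel to $e_i$ is at most $2t^2$ times the local Lipschitz constant. This proves (7).

It follows that $\int\varrho\psi\,d\mu\le Ch^2\sum_j\psi_jp_j\lambda_j^2e^{C|j|}$. The right side does not depend on $W$ and has expectation $O(h^2)$. ∎

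Omitting $\theta$ and the state, we have for $k\le K-2$

$$
\begin{aligned}
(\hat Q_k-Q_k)(\hat Z_k)=\mathbb E\Big[&(\hat V_{k+1}-V_{k+1})(\hat Z_{k+1})+\mathbb E_k\big[V_{k+1}(\hat Z_{k+1})-V_{k+1}(Z_{k+1})\big]\\
&+Q_k(Z_k)-Q_k(\hat Z_k)\ \Big|\ \hat Z_k\Big].
\end{aligned}\tag{8}
$$

The same identity holds for the gradients in $\theta$. In both versions, Taylor's formula and stationarity bound the contribution of the second line by

$$
C\,\mathbb E\big[|B_k-\pi_kB_k|^2e^{C|B_k|}\ \big|\ \pi_kB_k\big],\tag{9}
$$

whose expectation is $O(h^2)$.

**Proposition 4.4.** There are random variables $\tau_k$, independent of $\theta\in\Theta$ and of $O$, such that $\mathbb E\tau_k\le Ch^2$ and, for all states,
$$|\hat Q_k-Q_k|(\theta,\hat Z_k)\le\tau_k,\qquad|\hat V_k-V_k|(\theta,\hat Z_k)\le\tau_k .$$

*Proof.* The first inequality implies the second. Take $\tau_{K-1}=0$. Apply Lemma 4.3(b) at date $k+1$ to the two convex parts of $z\mapsto V_{k+1}(\theta,Oz)$. By (8), we may take for $\tau_k$ the sum of (9) and $\mathbb E[\tau_{k+1}+2Y\mid\pi_kB_k]$. ∎

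### 4.3 Subanalytic approximation of the Bellman functions

Choose a coordinate $s$ of $\theta$, with range $I$, and freeze the other coordinates. All constants, degrees and subanalytic families below are independent of the frozen values. For $0<\varepsilon<1/2$ put
$$R=(\log1/\varepsilon)^{2/3},\qquad\Lambda_\varepsilon=[-R,R]^d,\qquad M=Ce^{CR}.$$
Then $M=O(\varepsilon^{-\eta})$ for every $\eta>0$, while $e^{-cR^2}$ is smaller than every power of $\varepsilon$ as $\varepsilon\to0$.

An *$\eta$-grid* is a product partition with at most $C\varepsilon^{-\eta}$ intervals in each coordinate. Single points are allowed as intervals. Boundedly many $\eta$-grids have a common refinement that is an $\eta$-grid with all sides at most $\varepsilon^\eta$.

On a box with such sides in $I\times\Lambda_\varepsilon$, the exponent in (5) is a quadratic polynomial in $(s,z)$ with oscillation at most $C(1+R)\varepsilon^\eta\le C$. Only the exponential on a fixed compact interval is involved, up to a constant factor. Consequently:

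**(S)** On such a box, $c_k(\theta,z)$ belongs to a fixed subanalytic family. So does any expression of bounded length formed from it and from polynomials of bounded degree by sums and minima.

**Proposition 4.5.** For every $\eta>0$ there are $r$ and $C$ with the following property. For each $\varepsilon$ there is an $\eta$-grid of $I\times\Lambda_\varepsilon$ on each box of which every $Q_k^y$ is within $C\varepsilon$ of a polynomial in $(s,z)$ of degree at most $r$.

*Proof.* We use backward induction, starting from $Q_{K-1}^y=0$. Apply the statement at date $k+1$ with $\varepsilon^3$ and $\eta/3$. We obtain a partition of $I\times\Lambda_{\varepsilon^3}$ into boxes $D=I_D\times D'$, with at most $C\varepsilon^{-\eta}$ intervals per coordinate and sides at most $\varepsilon^\eta$.

Substituting the polynomials in (6) gives a function $\tilde V$ with $|\tilde V-V_{k+1}^y|\le C\varepsilon^3$. By (S), its restrictions to the boxes belong to a fixed subanalytic family.

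Let $z\in\Lambda_\varepsilon$. Since $3^{2/3}>2$, the cube $\Lambda_{\varepsilon^3}$ contains $2\Lambda_\varepsilon$. The Gaussian tail bound therefore gives
$$Q_k^y(s,z)=\int_{\Lambda_{\varepsilon^3}}\tilde V(s,w)\varphi(w-z)\,dw+O(\varepsilon).$$
Cut $\Lambda_\varepsilon$ into $O(\varepsilon^{-2d\eta})$ cubes $E$ of side at most $\varepsilon^\eta$, and let $z_E$ be a corner of $E$. On $D'\times E$, replace $\varphi(w-z)$ by a Taylor polynomial of fixed degree at least $3/\eta$. The pointwise error is $O(\varepsilon^3)$. For $z\in E$ we get

$$
Q_k^y(s,z)=\sum_\alpha(z-z_E)^\alpha\sum_D\mathbf 1_{I_D}(s)\,g_{\alpha,D,E}(s)+O(\varepsilon),\qquad g_{\alpha,D,E}(s)=\int_{D'}\tilde V(s,w)P_{\alpha,D,E}(w)\,dw .\tag{10}
$$

The polynomials $P_{\alpha,D,E}$ have bounded degree and are bounded by $C$ on $D'$.

By fact (F1) of the appendix, the functions $g_{\alpha,D,E}$ belong to a fixed definable family. They are bounded by $CM$. They vary by at most $CM\varepsilon^3$ over intervals of length $\varepsilon^3$, because $V_{k+1}^y$ is $M$-Lipschitz in $s$ on the region considered.

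Apply Lemma A.1 with $\delta=\varepsilon^3$ and a degree at least $3/\eta$. Each $g_{\alpha,D,E}$ is within $CM\varepsilon^3$ of a piecewise polynomial with $O(\varepsilon^{-2\eta})$ pieces. There are $\varepsilon^{-O(\eta)}$ such functions, with an implied constant depending only on $d$. Substituting their approximations in (10) thus produces $\varepsilon^{-O(\eta)}$ breakpoints in $s$ and a total error $O(\varepsilon+\varepsilon^{3-O(\eta)})$. Since $\eta$ is arbitrary, the induction is complete. ∎

**Corollary 4.6.** Let $W$ be $V_k^x$, $c_k\cdot u$ or $G_k^{x,u}-G_k^{x,u'}$. There are at most $C\varepsilon^{-\eta}$ disjoint boxes $D\subset I\times\Lambda_\varepsilon$ with sides at most $1$, and functions $W_D$ on $D$ from a fixed subanalytic family, with the following properties. Each $W_D$ is $CM$-Lipschitz in $s$ and within $C\varepsilon$ of $W$. For every $z\in\Lambda_\varepsilon$,

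$$
\int_I\Big|\partial_sW-\sum_D\mathbf 1_D\,\partial_sW_D\Big|\,ds\le C\varepsilon^{1/2-\eta}.\tag{11}
$$

*Proof.* Define $W_D$ by substituting the polynomials of Proposition 4.5 in (6). Discard the boxes with $|I_D|<\varepsilon$. Each of them contributes at most $CM\varepsilon$ to (11).

On a remaining box, each polynomial has oscillation in $s$ at most $M|I_D|+C\varepsilon\le CM|I_D|$. Markov's inequality for polynomials bounds its $s$-derivative by $CM$. Thus $W_D$ is $CM$-Lipschitz in $s$, and $\partial_sW_D$ has total variation at most $CM$ by (F2).

The difference $w=W-W_D$ satisfies $|w|\le C\varepsilon$, and $\partial_sw$ has variation at most $CM$. Split $I_D$ into $n$ equal intervals and compare $\partial_sw$ with its mean on each. This gives
$$\int_{I_D}|\partial_sw|\,ds\le Cn\varepsilon+CM/n .$$
Take $n=\lceil\varepsilon^{-1/2}\rceil$ and sum over the boxes. ∎

From now on $\varepsilon=h^4$. By Lemma 2.1(b) and the choice of $R$, for $|a|\le1$,

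$$
\mathbb E\big[e^{C|B_k|};\ Z_k+a\notin\Lambda_\varepsilon\ \text{or}\ \hat Z_k+a\notin\Lambda_\varepsilon\big]\le Ch^2.\tag{12}
$$

The next result shows that the wrong decisions of the tree have a small effect on the gradient. It bounds their effect rather than their probability, which is why no margin condition is needed.

**Proposition 4.7.** For every $O$, $k$ and $x\in S_k$, with $\hat u=\hat u_k(x,\hat Z_k)$,
$$\int_\Theta\mathbb E\big|\nabla G_k^{x,\hat u}(\theta,\hat Z_k)-\nabla V_k^x(\theta,\hat Z_k)\big|\,d\theta\le Ch^{2-\eta}.$$

*Proof.* Let $u$ be a minimizer in (6) at $\hat Z_k$. Then $\nabla V_k^x=\nabla G_k^{x,u}$ there, and Proposition 4.4 gives $0\le G_k^{x,\hat u}-G_k^{x,u}\le2\tau_k$. It therefore suffices to bound
$$\mathbb E\int_\Theta|\partial_sW(\theta,\hat Z_k)|\,\mathbf 1_{\{|W(\theta,\hat Z_k)|\le2\tau_k\}}\,d\theta$$
for each coordinate $s$ and each of the finitely many differences $W=G_k^{x,u}-G_k^{x,u'}$.

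By (F2), $W_D(\cdot,z)$ has boundedly many intervals of monotonicity. Hence $\int|\partial_sW_D|\mathbf 1_{\{|W_D|\le t\}}ds\le Ct$. With Corollary 4.6, this gives for $z\in\Lambda_\varepsilon$ and $t\ge0$
$$\int_I|\partial_sW|\,\mathbf 1_{\{|W|\le t\}}\,ds\le C\varepsilon^{-\eta}(t+\varepsilon^{1/2}).$$
Neither $\hat Z_k$ nor $\tau_k$ depends on $\theta$, so we may take $z=\hat Z_k$ and $t=2\tau_k$. Integrate over the frozen coordinates, take expectations and use (12). ∎

### 4.4 Cancellation along the exercise boundaries

**Lemma 4.8.** Let $k\ge1$. Let $f$ belong to a fixed subanalytic family, satisfy $|f|\le1$ and be supported in a cube of side $1$. Put $\Delta_a=f(\hat Z_k+a)-f(Z_k+a)$. Then $\int\mathbb E|\Delta_a|\,da\le Ch$ for every $O$, and
$$\int\!\!\int_{|a|\le1}\mathbb E\big|\mathbb E_{k-1}\Delta_a\big|\,da\,dO\le Ch^\beta\sqrt{\log(1/h)} .$$

*Proof.* The first bound follows from $\|f(\cdot+y)-f\|_1\le C|y|$, proved in Lemma A.2. For the second, write
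$$\mathbb E_{k-1}\Delta_a=\int\big[f(O\pi z+a)-f(Oz+a)\big]\psi(z)\,d\mu .$$
Replace $\psi(z)$ by $\psi(\pi z)$. By (4) and the same translation bound, this costs at most $C\int|z-\pi z|^2d\mu\le Ch^2$ after integration in $a$ and expectation.

The expression becomes $\int f(Oz+a)\,d\nu(z)$, where $\nu=\pi_*\tilde\mu-\tilde\mu$ and $\tilde\mu=(\psi\circ\pi)\mu$. Let $\chi$ be a smooth probability density supported in the unit ball, and let $\chi_t=t^{-d}\chi(\cdot/t)$. Write $\mathcal F$ for the Fourier transform. Plancherel's theorem in $a$ and Lemma A.2 give

$$
\int\!\!\int\Big|\int f(Oz+a)\,d\nu\Big|^2da\,dO\le C\int\frac{|\mathcal F\nu(\omega)|^2}{(1+|\omega|)^{d+1}}\,d\omega\le C\int_0^1t^d\|\chi_t*\nu\|_2^2\,dt .\tag{13}
$$

The last step uses $\int_0^1t^d|\mathcal F\chi(t\omega)|^2dt\ge c(1+|\omega|)^{-d-1}$.

Put $\Psi=\sum_j\psi_jp_j\lambda_j^{2+d/2}$. Since $2+d/2<d+2$, Lemma 2.1 and (4) give $\mathbb E\Psi\le C$. We have
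$$\chi_t*\nu(y)=\int\big[\chi_t(y-\pi z)-\chi_t(y-z)\big]\psi(\pi z)\,d\mu .$$

For $t\le h$, this is bounded by $C\sum_j\psi_jt^{-d}\mu_j(B(y,t))$. By (3),
$$\|\chi_t*\nu\|_2\le C\Psi\,(h/t)^{d/2}.$$

For $t\ge h$, stationarity allows us to subtract from the bracket its first-order Taylor term at $\pi z$. The remainder is at most $Ct^{-d-2}|z-\pi z|^2$, and it vanishes unless $z$ or $\pi z$ lies in $B(y,t)$. By (3),
$$\|\chi_t*\nu\|_2\le C\Psi\,(h/t)^2 .$$

The right side of (13) is therefore at most
$$C\Psi^2\Big(h^{d+1}+h^4\int_h^1t^{d-4}dt\Big)\le C\Psi^2h^{2\beta}\log(1/h).$$
Apply the Cauchy–Schwarz inequality in $(a,O)$ and take expectations. ∎

In the Black model, the average over translations is supplied by the forward curve.

**Proposition 4.9.** Let $k\ge1$ and let $W$ be $V_k^x$ or $c_k\cdot u$. Put $\Delta=\nabla W(\theta,\hat Z_k)-\nabla W(\theta,Z_k)$. Then
$$\int\!\!\int_\Theta\mathbb E\big|\mathbb E_{k-1}\Delta\big|\,d\theta\,dO\le Ch^{\beta-\eta},\qquad\sup_O\int_\Theta\mathbb E|\Delta|\,d\theta\le Ch^{1-\eta}.$$

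*Proof.* Let $\theta^a$ be obtained from $\theta$ by adding $\sigma^i(La)^i$ to $\ell_l^i$ for all dates $l$. By (5) and (6),
$$W(\theta^a,z)=W(\theta,z+a).$$
The map $\theta\mapsto\theta^a$ is linear with determinant $1$. Thus $\nabla W(\theta^a,z)=T_a\nabla W(\theta,z+a)$, where the matrix $T_a$ depends only on $a$ and is bounded for $|a|\le1$.

Change variables from $\theta$ to $\theta^a$, enlarge the box, and average over $|a|\le1$. It then suffices to prove both estimates for
$$\partial_sW(\theta,\hat Z_k+a)-\partial_sW(\theta,Z_k+a),$$
with an additional integral over $|a|\le1$, for each coordinate $s$.

Freeze the other coordinates and write $\partial_sW=\sum_D\mathbf 1_D\partial_sW_D+\varrho$ as in Corollary 4.6. For fixed $s$, Lemma 4.8 applies to each $\mathbf 1_D\partial_sW_D/(CM)$. Since there are at most $C\varepsilon^{-\eta}$ terms, their sum satisfies the required bounds.

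For the remainder, integrate in $a$ before taking expectations. By (11) and (12), its contribution is at most
$$2\int_I\int_{\Lambda_\varepsilon}|\varrho|\,dz\,ds+Ch^2\le Ch^{2-\eta}.\qquad∎$$

### 4.5 Convergence rate of the sensitivity estimates

*Proof of Theorem 4.1(i) and (ii).* For (i), put $\langle X\rangle=\iint_\Theta\mathbb E|X|\,d\theta\,dO$ and $b=\beta$. For (ii), fix $O$ and put $\langle X\rangle=\int_\Theta\mathbb E|X|\,d\theta$ and $b=1$.

*Backward estimate.* Let $e_k=\max_x\langle(\nabla\hat V_k^x-\nabla V_k^x)(\hat Z_k)\rangle$, with $e_K=0$. The gradient version of (8), the bound (9) and Proposition 4.9 give
$$\big\langle(\nabla\hat Q_k^y-\nabla Q_k^y)(\hat Z_k)\big\rangle\le e_{k+1}+Ch^{b-\eta}.$$
At $\hat Z_k$, with $\hat u=\hat u_k(x,\hat Z_k)$ and $y=x+A_k\hat u$, we have
$$\nabla\hat V_k^x-\nabla V_k^x=(\nabla\hat Q_k^y-\nabla Q_k^y)+(\nabla G_k^{x,\hat u}-\nabla V_k^x).$$
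There are finitely many values of $y$, and Proposition 4.7 bounds the second term. Hence $e_k\le Ce_{k+1}+Ch^{b-\eta}$. It follows that $\langle\delta^{\rm b}-\nabla v\rangle=e_0\le Ch^{b-\eta}$.

*Forward estimate.* The state $x_{k+1}$ is known at date $k$, so
$$\mathbb E\,\nabla V_{k+1}^{x_{k+1}}(Z_{k+1})=\mathbb E\,\nabla Q_k^{x_{k+1}}(Z_k).$$
Telescoping gives
$$\delta^{\rm f}-\nabla v=\sum_k\mathbb E\big[\nabla G_k^{x_k,u_k}(Z_k)-\nabla V_k^{x_k}(Z_k)\big].$$
The term $k=0$ is covered by Proposition 4.7. For $k\ge1$, the state $x_k$ is known at date $k-1$ and lies in the finite set $S_k$. It therefore suffices to bound $\langle\mathbb E_{k-1}X\rangle$ for each fixed $x$, where, omitting $k$ and $x$,
$$X=\big[\nabla G^{\hat u}(Z)-\nabla G^{\hat u}(\hat Z)\big]+\big[\nabla G^{\hat u}(\hat Z)-\nabla V(\hat Z)\big]+\big[\nabla V(\hat Z)-\nabla V(Z)\big].$$
Propositions 4.7 and 4.9 handle the last two brackets.

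If $c_k$ is affine, each $\nabla G^u$ is smooth in $z$, with first and second derivatives bounded by $Ce^{C|z|}$. Expand the first bracket at $\hat Z$. Since $\hat u$ is a function of $\hat Z$, Lemma 4.3(a) applies to the linear term, and the bracket contributes $O(h^2)$.

For general $c_k$, this argument still applies to the part $\nabla Q$ of $\nabla G$. The cost part is at most $\sum_{u\in U_k(x)}|\nabla c_k(Z)u-\nabla c_k(\hat Z)u|$. It contributes $O(h^{1-\eta})$ by Proposition 4.9. ∎

## 5 Test contracts: sharpness of the exponents

We prove Theorem 4.1(iii). In all three contracts $K=2$, the control is scalar, $\mathfrak U_0=\{0\}$ and the state constraint is vacuous. Write $B=B_1$ and $\pi=\pi_1$. In the first two, $\Theta$ is any box with nonempty interior.

### 5.1 A forward contract, for $d\ge3$

Take $\mathfrak U_1=\{1\}$ and $c_1(\xi)=\xi^1$. The derivatives of $v$ and $\hat v$ in $\ell_1^1$ are $v$ and $\hat v$ themselves. Let $e$ be the first row of $L$, a unit vector. Stationarity, convexity of the exponential and Lemma 2.1(b) give
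$$v-\hat v\ge c\,\mathbb E\big[(e\cdot O(B-\pi B))^2;\ |B|\le1\big].$$
The average over $O$ of the right side is $\frac cd\,\mathbb E[|B-\pi B|^2;|B|\le1]$. For small $c'$, any $N$ balls of radius $c'h$ cover at most half of the unit ball. The average is therefore at least $ch^2=cN^{-2/d}$.

This also shows that $2/d$ is the best possible exponent for the value.

### 5.2 A call option, for $d=1$

Take $\mathfrak U_1=[0,1]$ and $c_1(\xi)=1-\xi$, and write $\ell=\ell_1^1$. Then
$$e^{-\ell}\partial_\ell v=-\mathbb P(B\le\ell/\sigma+\sigma/2).$$
The slope of this function of $\ell$ is bounded away from zero on $\Theta$. On the other hand, $e^{-\ell}\partial_\ell\hat v$ is a step function of $\ell$ with at most $N$ jumps. On a step of length $t$, the $L^1$ distance between the two is at least $ct^2$. Summing over at most $N+1$ steps gives the lower bound $c/N$.

### 5.3 An option with a curved boundary, for $d=2$

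Take $\mathfrak U_1=[0,1]$. Let $c_1(\xi)=\min(|\log\xi|^2-1,\,1)$ on $(0,\infty)^2$, with the logarithm taken componentwise, and $c_1=1$ elsewhere. This function is globally subanalytic. It is the minimum of $1$ and a smooth function that is constant outside a compact set, so (H) holds.

Parametrize $\sigma=(1,\kappa)/t$ with $t,\kappa\in[1,2]$, and put
$$x^i=-t\big(\ell_1^i-(\sigma^i)^2/2\big),\qquad H=\operatorname{diag}(1,\kappa)LO,\qquad\Phi_t(y)=(1-|y|^2/t^2)^+ .$$
Let $\nu_N$ be the law of $H\pi B$, and let $\nu$ be $\nu_N$ minus the law of $HB$. Then $v-\hat v=\Phi_t*\nu(x)$. The change of parameters has Jacobian bounded above and below. It therefore suffices to find $T$ such that, uniformly in $\kappa$ and $O$,

$$
\int_1^2\!\int_{|x|\le T+4}|\nabla_x\Phi_t*\nu|\,dx\,dt\ge ch^{3/2+\eta}.\tag{14}
$$

We use the local smoothing theorem of Guth, Wang and Zhang [17, Theorem 1.2] in the following form. If the Fourier transform of $g$ is supported in $\{c/h\le|\omega|\le C/h\}$, then for every $\eta>0$

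$$
\|e^{\pm it\sqrt{-\Delta}}g\|_{L^4([1,2]\times\mathbb R^2)}\le C_\eta h^{-\eta}\|g\|_{L^4(\mathbb R^2)}.\tag{15}
$$

*Step 1: $\nu$ has energy at frequency $1/h$.* A Schwartz function $\chi$ is dominated by a summable combination of indicators of unit balls. By (3) and Lemma 2.1, the function $|\chi_h|*(\nu_N+|\nu|)$ is therefore bounded in $L^2$ and in $L^4$, uniformly in $N$. The part of the measure outside $B(0,T)$ comes from cubes with $|j|\ge cT-C$. Its contribution tends to $0$ as $T\to\infty$, uniformly in $N$. Taking $\mathcal F\chi=1$ on the unit ball, we get
$$\int_{|\omega|\le1/h}|\mathcal F\nu_N|^2\le C .$$

Next we use the Cassels–Montgomery argument [19]. Let $\zeta$ be a Schwartz probability density with Fourier transform supported in the unit ball. The masses $m_i$ of $\nu_N$ satisfy $\sum m_i^2\ge1/N=h^2$. Keeping only the diagonal terms,
$$\int_{|\omega|\le b/h}|\mathcal F\nu_N|^2\ge c\|\zeta_{h/b}*\nu_N\|_2^2\ge cb^2 .$$
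The density of $HB$ is bounded in $L^2$. For a large fixed $b$, it follows that
$$\int_{1/h\le|\omega|\le b/h}|\mathcal F\nu|^2\ge1 .$$
Choose a Schwartz function $\chi$ with $\mathcal F\chi=1$ on $\{1\le|\omega|\le b\}$ and $\mathcal F\chi$ supported in $\{1/2\le|\omega|\le2b\}$. Then $f=\chi_h*\nu$ satisfies $c\le\|f\|_2\le C$ and $\|f\|_4\le C$.

*Step 2: bounds in $L^2$ and $L^4$.* Put $U(t,x)=\nabla_x\Phi_t*f$. With $J_2$ the Bessel function,
$$\mathcal F\Phi_t(\omega)=\frac{4\pi J_2(t|\omega|)}{|\omega|^2}=c\,t^{-1/2}|\omega|^{-5/2}\cos\Big(t|\omega|-\frac{5\pi}4\Big)+O(|\omega|^{-7/2}).$$
Plancherel's theorem and integration in $t$ give $\|U\|_2\ge ch^{3/2}$ on $[1,2]\times\mathbb R^2$.

By (15), the leading term contributes $O(h^{3/2-\eta})$ to $\|U\|_4$. The remainder is $O(h^{5/2})$ in $L^2$ for each $t$, hence $O(h^2)$ in $L^4$ by Bernstein's inequality. Thus $\|U\|_4\le Ch^{3/2-\eta}$.

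*Step 3: localization.* Split $\nu=\nu'+\nu''$, where $\nu'$ is the restriction to $B(0,T)$. The contribution of $\nu''$ to $\|U\|_2$ is at most $Ch^{3/2}\|\chi_h*\nu''\|_2$. By Step 1, this is less than half of the lower bound of Step 2 for a large fixed $T$.

The function $\nabla_x\Phi_t*\nu'$ is bounded and supported in $B(0,T+2)$. Since $\chi$ decays rapidly, its convolution with $\chi_h$ has $L^2$ norm $O(h^2)$ on $\{|x|>T+3\}$. Hence $\|U\|_{L^2(E)}\ge ch^{3/2}$, where $E=[1,2]\times B(0,T+3)$. Hölder's inequality yields
$$\|U\|_{L^1(E)}\ge\frac{\|U\|_{L^2(E)}^3}{\|U\|_4^2}\ge ch^{3/2+2\eta}.$$

Finally, $U=\chi_h*(\nabla_x\Phi_t*\nu)$ and $\|\nabla_x\Phi_t*\nu\|_1\le C$. So $\|U\|_{L^1(E)}$ is at most $C$ times the left side of (14), plus $O(h^2)$. This proves (14). Since $h^{3/2}=N^{-3/4}$, the proof of Theorem 4.1 is complete. ∎

## A Appendix – Two lemmas on subanalytic functions

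A function is globally subanalytic if it is definable in the real field with restricted analytic functions. A *subanalytic family* is a family $(f_\lambda)$ for which $(\lambda,z)\mapsto f_\lambda(z)$ is globally subanalytic. A *definable family* is defined in the same way in the larger structure $\mathbb R_{\rm an,exp}$, which is o-minimal [12]. We use two published facts.

**(F1)** Functions obtained from globally subanalytic functions by finitely many sums, products and absolutely convergent parametric integrals are definable in $\mathbb R_{\rm an,exp}$ [10; 9, Theorem 1.3].

**(F2)** Given a definable family of functions of one variable and an integer $r$, there is $C$ with the following property. The domain of each member splits into at most $C$ points and open intervals. On each interval the member is $C^r$, and it and its derivatives up to order $r$ are monotone and of constant sign [11]. In particular, the total variation of a member is at most $C$ times its supremum norm.

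**Lemma A.1.** Fix $r\ge1$ and a definable family of functions on intervals of length at most $1$. Let $0<\delta<1/2$. Suppose that a member $g$ satisfies $|g|\le M$, and $|g(s)-g(s')|\le M\delta$ whenever $|s-s'|\le\delta$. Then $g$ is within $CM\delta$ of a piecewise polynomial of degree less than $r$ with at most $C\delta^{-1/r}\log(1/\delta)$ pieces.

*Proof.* Work on one of the intervals given by (F2). Let $s$ be at distance $t$ from the nearer endpoint. Take the $r$th difference of $g$ with step $t/(2r)$, starting at $s$ in the direction in which $|g^{(r)}|$ increases. This gives $|g^{(r)}(s)|\le CMt^{-r}$.

Within distance $\delta$ of the endpoints, approximate $g$ by constants. Cut the rest into $O(\delta^{-1/r}\log(1/\delta))$ intervals, each of length at most $\delta^{1/r}$ times its distance to the endpoints. On these, use Taylor polynomials. ∎

The decay in the next lemma is known for indicators of convex bodies and of $C^{3/2}$ domains [7]. We need it uniformly in a family, without convexity or smoothness. The use of (F1) and (F2) to estimate an oscillatory integral follows Basu, Guo, Zhang and Zorin-Kranich [5].

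**Lemma A.2.** Let $f$ belong to a fixed subanalytic family, satisfy $|f|\le1$ and be supported in a cube of side $1$. Then $\|f(\cdot+y)-f\|_1\le C|y|$, and
$$\mathcal S(\rho):=\int_{S^{d-1}}|\mathcal Ff(\rho\omega)|^2\,d\omega\le C(1+|\rho|)^{-d-1}.$$

*Proof.* By (F2), the restrictions of $f$ to lines have uniformly bounded variation. This gives the first estimate, and hence $\|f(\cdot+y)-f\|_2^2\le C|y|$. Apply Plancherel's theorem and average over $|y|\le1/\rho$. We get $\int_{|\omega|\ge\rho}|\mathcal Ff|^2\le C/\rho$, and therefore

$$
\int_\rho^{2\rho}\mathcal S\le C\rho^{-d}\qquad(\rho>0).\tag{16}
$$

Let $F_\omega(t)$ be the integral of $f$ over the hyperplane $z\cdot\omega=t$, and put
$$a(t)=\int_{S^{d-1}}\int_{\mathbb R}F_\omega(s+t)F_\omega(s)\,ds\,d\omega .$$
This function is continuous and compactly supported, and $\mathcal Fa=\mathcal S$. By (F1), it belongs to a fixed definable family. So does its finite difference $a_\delta$ of order $d+1$ and step $\delta$.

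Fourier inversion and a dyadic summation of (16) give
$$\|a_\delta\|_\infty\le C\int\min(1,|\rho\delta|)^{d+1}\,\mathcal S(\rho)\,d\rho\le C\delta^d .$$
By (F2), the total variation of $a_\delta$ is also at most $C\delta^d$. Hence $|\mathcal Fa_\delta(\rho)|\le C\delta^d/\rho$ for $\rho>0$. For $\delta=\pi/\rho$, the left side equals $2^{d+1}\mathcal S(\rho)$. Since $\mathcal S$ is even and bounded, the lemma follows. ∎

## References

[1] V. Bally and G. Pagès. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli*, 9, 2003.

[2] V. Bally, G. Pagès and J. Printems. A quantization tree method for pricing and hedging multidimensional American options. *Math. Finance*, 15, 2005.

[3] O. Bardou, S. Bouthemy and G. Pagès. When are swing options bang-bang and how to use it. arXiv:0705.0466.

[4] O. Bardou, S. Bouthemy and G. Pagès. Optimal quantization for the pricing of swing options. *Appl. Math. Finance*, 16, 2009.

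[5] S. Basu, S. Guo, R. Zhang and P. Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.

[6] J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[7] L. Brandolini, S. Hofmann and A. Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.*, 13, 2003.

[8] Z. Cen, J. F. Bonnans and T. Christel. Sensitivity analysis of energy contracts management problem by stochastic programming techniques. INRIA Research Report 7574, 2011.

[9] R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 156, 2011.

[10] G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44, 2000.

[11] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

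[12] L. van den Dries, A. Macintyre and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 140, 1994.

[13] M. Forcier, S. Gaubert and V. Leclère. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.*, 34, 2024.

[14] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[15] S. Graf, H. Luschgy and G. Pagès. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.*, 12, 2008.

[16] V. Guigues, A. Shapiro and Y. Cheng. Duality and sensitivity analysis of multistage linear stochastic programs. *European J. Oper. Res.*, 308, 2023.

[17] L. Guth, H. Wang and R. Zhang. A sharp square function estimate for the cone in $\mathbb R^3$. *Ann. of Math.*, 192, 2020.

[18] D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.*, 19, 1948.

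[19] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

[20] G. Terça and D. Wozabal. Envelope theorems for multistage linear stochastic optimization. *Oper. Res.*, 69, 2021.

[21] Y. Yomdin. Semialgebraic complexity of functions. *J. Complexity*, 21, 2005.
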